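# EXACT GROWTH EXPONENTS AND REGULARIZATION RATES OF SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularizing a semidefinite program usually moves its solutions, and the general estimates of the displacement are upper bounds based on the singularity degree. We determine the true rates for every strictly feasible semidefinite program with a nonempty bounded solution set and a nonconstant objective. There is exactly one symmetric matrix $W$ for which the level sets at height $\epsilon$ above the optimum, multiplied on both sides by $\epsilon^{-W/2}$, converge to a bounded, strictly feasible spectrahedron. This matrix is certified by two Slater conditions and can be found by solving finitely many semidefinite feasibility problems. It gives the least Hölder growth exponent $\gamma$ of the program. If $\gamma>1$, Tikhonov regularization with parameter $\delta$ has error of exact order $\delta^{1/(\gamma-1)}$ for an open set of centers. We also find all pairs of singularity degree and growth exponent that occur. The exponents are $1$ and the rational numbers $\gamma\ge2$, and the singularity degree can be arbitrarily large while $\gamma$ is arbitrarily close to $2$. Consequently, either the program has a weak sharp minimum and every real-valued convex regularizer is exact, or some Tikhonov regularizer has error at least of order $\delta$.

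**Key words.** semidefinite program, exact regularization, error bound, weak sharp minimum, singularity degree, facial reduction, stochastic game

## 1. Introduction

A sufficiently small convex regularization of a linear program only selects among its solutions [8, 14]. For semidefinite programs (SDPs) this can fail already for matrices of order two. We ask how far the solutions then move, and which feature of the data decides the rate.

Let $\mathbb S^n$ be the space of symmetric matrices with the trace inner product. We study

$$\text{(P)}\qquad \text{minimize}\quad f(X)=\langle C,X\rangle\quad\text{subject to}\quad X\in\mathcal C:=\{X\succeq0\mid \mathcal AX=b\},$$

with optimal value $p^*$ and solution set $\mathcal S$. A convex function $\phi:\mathbb S^n\to\mathbb R$ and a parameter $\delta>0$ define the regularized and selection problems

$$(\mathrm P_\delta)\quad \min_{X\in\mathcal C}\ f(X)+\delta\phi(X),\qquad\qquad (\mathrm P^\phi)\quad \min_{X\in\mathcal C}\ \{\phi(X)\mid f(X)\le p^*\},$$

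with solution sets $\mathcal S_\delta$ and $\mathcal S^\phi$. The regularization is *exact* if $\emptyset\ne\mathcal S_\delta\subseteq\mathcal S$ for all small $\delta$. *Tikhonov regularization with center* $\widehat X$ is the choice $\phi(X)=\frac12\|X-\widehat X\|^2$.

Friedlander and Tseng [8] prove, for general convex programs, that exactness is equivalent to the existence of a Lagrange multiplier for $(\mathrm P^\phi)$. They also show that the growth condition

$$f(X)-p^*\ge\tau\operatorname{dist}(X,\mathcal S)^\gamma\tag{1.1}$$

gives exactness if $\gamma=1$ (a *weak sharp minimum*) and an error $O(\delta^{1/(\gamma-1)})$ if $\gamma>1$. Song, Shi, and Jiang [18] show that this order is attained by some convex program for each $\gamma>1$. It need not be attained by a given program: the appendix of [8] has an example without a weak sharp minimum in which every Tikhonov regularization is exact.

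Call the infimum of the exponents $\gamma\ge1$ for which (1.1) holds on each bounded subset of $\mathcal C$, with some $\tau>0$, the *growth exponent* of (P). Sturm [20] bounds it by $2^d$, where the *singularity degree* $d$ counts the facial reduction steps [4] needed for the system that defines $\mathcal S$. His bound is attained in the worst case. Lourenço [11] extends the method to amenable cones, and Lindstrom, Lourenço, and Pong [10] give optimality criteria for problems that need one reduction step. Sremac, Woerdeman, and Wolkowicz [19] relate large $d$ to slow convergence of certain central paths. These results do not identify the exponent of a general degenerate SDP.

Our approach is to substitute $X=\epsilon^{W/2}U\epsilon^{W/2}$ in the equations of the level set $\{X\in\mathcal C\mid f(X)=p^*+\epsilon\}$ and to keep the lowest power of $\epsilon$ in every linear combination of them. We call $W$ *balanced* if the resulting system in $U\succeq0$ is strictly feasible and has a bounded solution set. The main result, Theorem 2.3, is that exactly one $W$ is balanced, under the assumptions of §1.2. Thus a certificate of the rate is available even when a Lagrange multiplier is not.

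Under strict complementarity, $W$ is a projector, and the corresponding estimates for the central path go back to Luo, Sturm, and Zhang [12]. Da Cruz Neto, Ferreira, and Monteiro [6] treat a degenerate class in which the orders are $0$, $\frac12$, and $1$. Puiseux expansions, as used in [2], assign a rational order to each eigenvalue along the path. What we add is that one fixed basis captures all these orders, and that they can be certified from the data. Leading equations are the initial forms of tropical geometry [13]. Schulz's normal form for smooth convex functions of finite type [17] is a scalar antecedent of the scaling. The invariance argument in Lemma 2.2 is modeled on the description of the fixed points of loop rotation [16].

### 1.1. Applications

We apply the main result in four ways, always under the assumptions of §1.2.

*Rate for a given regularizer* (§3). For linear $\phi$, and hence for $\ell_1$ and Tikhonov regularization after the usual lifting, one eigenvalue of a balanced matrix decides exactness. We obtain the threshold in the exact case, and the leading terms of the errors in $f$ and $\phi$ otherwise; see Theorem 3.1.

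*Error bounds* (§4). The growth exponent is computed from $W$ by linear algebra. The error bound of [8] is attained on every SDP with $\gamma>1$; see Theorems 4.1 and 4.2.

*Weak sharp minimum* (§5). No growth exponent lies strictly between $1$ and $2$. If every Tikhonov regularization has error $o(\delta)$, then there is a weak sharp minimum; see Corollary 5.3.

*Classification* (§6). We determine all possible pairs $(d,\gamma)$. We also show that computing $\gamma$ is at least as hard as solving a stopping simple stochastic game; see Theorem 6.4 and Corollary 6.5.

### 1.2. Assumptions

The first assumption applies in §§3–6 and the second in §§4–6. In §3 the second is replaced by the requirement that $\mathcal S^\phi$ be nonempty and bounded.

**Assumption 1.1** (Strict feasibility and solvability). *The set $\mathcal C$ contains a positive definite matrix, and $\mathcal S\neq\emptyset$.*

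**Assumption 1.2** (Bounded solution set). *The set $\mathcal S$ is bounded, and $f$ is not constant on $\mathcal C$.*

Strict feasibility can be arranged by restricting all matrices to the span of the ranges of the feasible ones. This changes neither the growth exponent nor the regularized problems.

The letters $c$ and $K$ denote positive constants that do not depend on $\epsilon$ or $\delta$ and may change between occurrences. We write $u\asymp v$ if $cv\le u\le Kv$ for small values of the parameter, and $u\sim v$ if $u/v\to1$. We use one fact from real algebraic geometry [3]: as $\epsilon\downarrow0$, a semialgebraic function of $\epsilon$ either vanishes eventually or is asymptotic to $a\epsilon^w$, with $a\ne0$ and $w$ rational. In particular, it converges if it is bounded.

## 2. Main results

Let $\mathcal B:\mathbb S^n\to\mathbb R^m$ be linear, let $g,e\in\mathbb R^m$, and put

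$$M(\epsilon)=\{X\succeq0\mid\mathcal BX=g+\epsilon e\}.$$

Throughout this section we suppose that

$$M(0)\text{ is nonempty and bounded, and }M(\epsilon_0)\text{ contains a matrix }X\succ0\text{ for some }\epsilon_0>0.\tag{2.1}$$

Then $\ker\mathcal B$ contains no nonzero positive semidefinite matrix, so the sets $M(\epsilon)$ are uniformly bounded for bounded $\epsilon$. By convexity, $M(\epsilon)$ contains a positive definite matrix for all $\epsilon\in(0,\epsilon_0]$. After deleting redundant equations, we may take $\mathcal B$ to be surjective.

Let $W\in\mathbb S^n$ have eigenvalues $w_1,\dots,w_n$, and write matrices in an orthonormal eigenbasis of $W$. The *component of degree* $\lambda$ of $V\in\mathbb S^n$, denoted by $V^{[\lambda]}$, retains the entries $V_{ij}$ with $(w_i+w_j)/2=\lambda$. With $\epsilon^W=\exp(W\log\epsilon)$, we have

$$\epsilon^{W/2}V\epsilon^{W/2}=\sum_\lambda\epsilon^\lambda V^{[\lambda]}.$$

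For $0\ne y\in\mathbb R^m$, collect powers of $\epsilon$ to write

$$\langle\mathcal B^*y,\epsilon^{W/2}U\epsilon^{W/2}\rangle-y^T(g+\epsilon e)=\sum_\lambda\epsilon^\lambda\ell_{y,\lambda}(U),\tag{2.2}$$

where each $\ell_{y,\lambda}$ is affine. The *order* of $y$ is the least $\lambda$ for which $\ell_{y,\lambda}$ is not identically zero. For this $\lambda$, we call $\ell_{y,\lambda}(U)=0$ the *leading equation* of $y$. Let $M_W$ be the set of $U\succeq0$ that satisfy all leading equations, and let

$$M_W(\epsilon)=\epsilon^{-W/2}M(\epsilon)\epsilon^{-W/2}.$$

We say that $W$ is **balanced** if $M_W$ contains a positive definite matrix and is bounded. These are the primal and dual Slater conditions for the leading equations.

For example, consider

$$\text{minimize}\quad t\quad\text{subject to}\quad \begin{pmatrix}t&x\\x&z\end{pmatrix}\oplus\begin{pmatrix}x&z\\z&1\end{pmatrix}\succeq0.\tag{2.3}$$

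The level set $t=\epsilon$ has equations $X_{11}=\epsilon$, $X_{12}=X_{33}$, $X_{22}=X_{34}$, and $X_{44}=1$, with zeros outside the blocks. For $W=\operatorname{diag}(1,\frac13,\frac23,0)$, each equation involves a single power of $\epsilon$. Hence $M_W=M(1)$, which is described by $x^2\le z$ and $z^2\le x$. This set is bounded and strictly feasible, so $W$ is balanced. Theorem 4.1 will give the growth exponent $3$.

In general the eigenbasis of $W$ is not the given one, and cancellations among the equations create new leading equations. The first lemma deals with these cancellations.

**Lemma 2.1.** *Let $W\in\mathbb S^n$.*

(a) *We can write $M_W(\epsilon)=\{U\succeq0\mid\mathcal B_\epsilon U=g_\epsilon\}$ and $M_W=\{U\succeq0\mid\mathcal B_0U=g_0\}$, where $(\mathcal B_\epsilon,g_\epsilon)\to(\mathcal B_0,g_0)$ as $\epsilon\downarrow0$. If $M_W\neq\emptyset$, then $\mathcal B_0$ is surjective.*

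(b) *If $M_W$ contains a positive definite matrix, then $\operatorname{dist}(U,M_W(\epsilon))\to0$ for each $U\in M_W$.*

(c) *If $W$ is balanced, then $M_W(\epsilon)\to M_W$ in the Hausdorff metric.*

*Proof.*

Part (a). The vectors of order at least $\lambda$, together with $0$, form a subspace, and these subspaces are nested. Choose a basis $y_1,\dots,y_m$ of $\mathbb R^m$ that contains a basis of each, and let $\lambda_k$ be the order of $y_k$. A nontrivial combination of basis vectors of the same order has that order. Therefore every leading equation is a combination of those of the $y_k$.

Divide (2.2), with $y=y_k$, by $\epsilon^{\lambda_k}$. Setting the results to zero defines a system $\mathcal B_\epsilon U=g_\epsilon$ that converges to the leading equations $\mathcal B_0U=g_0$ of the $y_k$.

Suppose that the rows $(\mathcal B^*y_k)^{[\lambda_k]}$ of $\mathcal B_0$ are dependent. Components of different degrees are orthogonal, so there is a dependence among rows with the same $\lambda_k$. The corresponding combination $y$ has order $\lambda_k$, and $\ell_{y,\lambda_k}$ is a nonzero constant. Thus $M_W=\emptyset$.

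Part (b). Let $U\in M_W$ be positive definite. By part (a), the matrix $U+\mathcal B_\epsilon^*(\mathcal B_\epsilon\mathcal B_\epsilon^*)^{-1}(g_\epsilon-\mathcal B_\epsilon U)$ tends to $U$ and lies in $M_W(\epsilon)$ for small $\epsilon$. Such matrices $U$ are dense in $M_W$.

Part (c). If points of $M_W(\epsilon)$ were unbounded along a sequence $\epsilon\downarrow0$, normalizing them would give a nonzero $U\succeq0$ with $\mathcal B_0U=0$. This contradicts the boundedness of $M_W$. All cluster points lie in $M_W$ by part (a), and part (b) completes the proof. □

Let $X(\epsilon)$ be the *analytic center* of $M(\epsilon)$, that is, the maximizer of the determinant. It is a semialgebraic function of $\epsilon\in(0,\epsilon_0]$.

**Lemma 2.2.**

(a) *Let $0<\epsilon\le\epsilon_0/2$. Then $X\preceq nX(\epsilon)$ for $X\in M(\epsilon)$, and $X\preceq2nX(\epsilon)$ for $X\in M(0)\cup M(2\epsilon)$. Moreover, $c\epsilon I\preceq X(\epsilon)\preceq KI$.*

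(b) *Suppose that $W$ has rational eigenvalues and that $U(\epsilon)=\epsilon^{-W/2}X(\epsilon)\epsilon^{-W/2}$ is bounded as $\epsilon\downarrow0$. Then $U(\epsilon)$ converges to some $U^*\in M_W$, and $\ker U^*$ is spanned by eigenvectors of $W$.*

*Proof.*

Part (a). Optimality gives $X(\epsilon)^{-1}\in\operatorname{range}\mathcal B^*$. Hence $\langle X(\epsilon)^{-1},X\rangle=n$ on $M(\epsilon)$, which yields the first inequality. For the second, apply the first to the midpoint of a point of $M(0)$ and a point of $M(2\epsilon)$. For the lower bound, apply it to $(\epsilon/\epsilon_0)X(\epsilon_0)+(1-\epsilon/\epsilon_0)X$ with $X\in M(0)$. The upper bound follows from uniform boundedness.

Part (b). The curve $U(\epsilon)$ is bounded and semialgebraic, so it converges. Its limit lies in $M_W$ by Lemma 2.1(a). The inequality $X(2\epsilon)\preceq2nX(\epsilon)$ reads $2^{W/2}U(2\epsilon)2^{W/2}\preceq2nU(\epsilon)$, and therefore

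$$2^{W/2}U^*2^{W/2}\preceq2nU^*.$$

If $U^*v=0$, it follows that $U^*2^{W/2}v=0$. Thus $\ker U^*$ is invariant under the symmetric matrix $2^{W/2}$, whose eigenspaces are those of $W$. □

**Theorem 2.3.** *Suppose that (2.1) holds.*

(a) *There is exactly one balanced matrix $W$. Its eigenvalues are rational and lie in $[0,1]$.*

(b) *For small $\epsilon>0$, we have $X(\epsilon)\succeq c\,\epsilon^W$, and $X\preceq K\epsilon^W$ for all $X\in M(\epsilon)$.*

(c) *The sets $M_W(\epsilon)$ converge to $M_W$, and $\epsilon^{-W/2}X(\epsilon)\epsilon^{-W/2}$ converges to the analytic center $U^*$ of $M_W$.*

(d) *The centers $X(\epsilon)$ converge to $\bar X:=(U^*)^{[0]}\in M(0)$. The range of $\bar X$ is $\ker W$, and it contains the range of every matrix in $M(0)$.*

*Proof.*

Parts (a)–(c). For $0\ne v\in\mathbb R^n$, define $\omega(v)$ by $v^TX(\epsilon)v\asymp\epsilon^{\omega(v)}$. This number is rational, and it lies in $[0,1]$ by Lemma 2.2(a). Because $(v^TX(\epsilon)v)^{1/2}$ is a norm, the sets

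$$E_w=\{v\mid\omega(v)\ge w\}\cup\{0\}$$

are nested subspaces. In particular, $\omega$ takes at most $n$ values. Let $W$ be the symmetric matrix whose eigenspaces with eigenvalue at least $w$ span $E_w$, for every $w$. An eigenvector $v$ with eigenvalue $w$ then has $\omega(v)=w$.

In an eigenbasis of $W$, the positive definite matrix $U(\epsilon)$ has a bounded diagonal, so it is bounded. Its limit $U^*\in M_W$ satisfies $v^TU^*v>0$ for every eigenvector $v$ of $W$. By Lemma 2.2(b), $U^*\succ0$. Together with Lemma 2.2(a), this proves part (b).

We have $U(\epsilon)^{-1}\in\operatorname{range}\mathcal B_\epsilon^*$, and $\mathcal B_0^*$ is injective. Passing to the limit gives $(U^*)^{-1}\in\operatorname{range}\mathcal B_0^*$. Hence $\langle(U^*)^{-1},U\rangle=n$ on $M_W$, so $M_W$ is bounded and has analytic center $U^*$. Thus $W$ is balanced, and Lemma 2.1(c) gives part (c).

If $W'$ is any balanced matrix, then Lemmas 2.1(c) and 2.2(a) give

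$$c\,\epsilon^{W'}\preceq X(\epsilon)\preceq K\epsilon^{W'}.\tag{2.4}$$

By (2.4), the eigenspaces of $W'$ with eigenvalue at least $w$ span $E_w$. Therefore $W'=W$.

Part (d). The matrix $\epsilon^{W/2}$ tends to the projector onto $\ker W$. This gives the limit $\bar X$, and its range is $\ker W$ because $U^*\succ0$. By Lemma 2.2(a), $X\preceq2n\bar X$ for all $X\in M(0)$. □

### 2.1. Computing the balanced matrix

Facial reduction deletes a direction on which all feasible matrices vanish. The following procedure raises the weight of such a direction instead.

Fix a positive integer $q$ and start from $W=0$. Stop if $M_W$ is empty or contains a positive definite matrix. Otherwise the matrices in $M_W$ have a common nonzero null vector. Take a nonzero projection of this vector onto an eigenspace of $W$, normalize it to a unit vector $v$, and replace $W$ by $W+vv^T/q$.

**Corollary 2.4.** *Let $W^*$ be the balanced matrix. If $qW^*$ has integer eigenvalues, then the procedure stops at $W^*$ after at most $qn$ updates.*

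*Proof.* We show by induction that $qW$ has integer eigenvalues and that $U(\epsilon)$ is bounded. This holds for $W=0$. If it holds for $W$, then $U^*\in M_W$, and Lemma 2.2(b) shows that the chosen eigenvector $v$ lies in $\ker U^*$. Let $w$ be its eigenvalue. Then $\omega(v)>w$, and so $\omega(v)\ge w+1/q$, because $\omega(v)$ is an eigenvalue of $W^*$. In an eigenbasis containing $v$, the diagonal of $U(\epsilon)$ therefore stays bounded after the update.

Since $\omega\le1$, we always have $W\preceq I$. Each update raises the trace by $1/q$, so there are at most $qn$ updates. At termination $M_W$ contains a positive definite matrix. Lemmas 2.1(b) and 2.2(a) then give (2.4) with $W'=W$, and so $W=W^*$. □

If $q$ is unknown, we try $q=1,2,\dots$, allow $qn$ updates each time, and test whether the result is balanced. In exact arithmetic this finds $W^*$ by linear algebra and finitely many semidefinite feasibility problems.

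## 3. Rate for a given regularizer

In this section $\phi$ is linear and $\mathcal S^\phi$ is nonempty and bounded. The entrywise one-norm reduces to this case by splitting entries into positive and negative parts. A Tikhonov function reduces to it through an epigraph variable and a Schur complement. Both liftings are strictly feasible and have a nonempty bounded $\mathcal S^\phi$.

Let $\phi^*$ be the optimal value of $(\mathrm P^\phi)$. Consider the matrices $X\oplus s\oplus r\succeq0$, with scalars $s$ and $r$, such that

$$\mathcal AX=b,\qquad f(X)+s=p^*+\epsilon,\qquad\phi(X)+r=\phi^*+\epsilon.$$

This system satisfies (2.1). Its analytic centers are block diagonal, and hence so is its balanced matrix $W$. Let $\alpha$ be the last diagonal entry of $W$, and let $\kappa>0$ be the maximum of the last diagonal entry over $M_W$.

**Theorem 3.1.** *Suppose that $\phi$ is linear and that $\mathcal S^\phi$ is nonempty and bounded. Then $0<\alpha\le1$, and the following hold.*

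(a) *If $\alpha=1$, then $\mu^*=\kappa-1$ is the least Lagrange multiplier of $(\mathrm P^\phi)$, and $\mathcal S_\delta=\mathcal S^\phi$ whenever $\delta\mu^*<1$.*

(b) *If $\alpha<1$, then $\mathcal S_\delta\ne\emptyset$ for small $\delta$, and any choice of $X_\delta\in\mathcal S_\delta$ satisfies*

$$f(X_\delta)-p^*\sim(\alpha\kappa\delta)^{1/(1-\alpha)},\qquad\phi^*-\phi(X_\delta)\sim\kappa(\alpha\kappa\delta)^{\alpha/(1-\alpha)}.$$

*Proof.* The function

$$h(\epsilon)=\max\{\phi^*-\phi(X)\mid X\in\mathcal C,\ f(X)\le p^*+\epsilon\}$$

is finite, concave, and nondecreasing on $[0,\infty)$. By compactness, $h(\epsilon)\to h(0)=0$ as $\epsilon\downarrow0$. The maximum of $r$ over $M(\epsilon)$ is $h(\epsilon)+\epsilon$, so Theorem 2.3(c) gives

$$h(\epsilon)+\epsilon\sim\kappa\epsilon^\alpha.\tag{3.1}$$

In particular, $\alpha>0$.

Part (a). A number $\mu\ge0$ is a multiplier if and only if $h(\epsilon)\le\mu\epsilon$ for all $\epsilon\ge0$. By concavity and (3.1), the least such number is $\kappa-1$. If $\delta\mu^*<1$ and a feasible $X$ has $f(X)-p^*=\epsilon>0$, then

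$$f(X)+\delta\phi(X)\ge p^*+\delta\phi^*+(1-\delta\mu^*)\epsilon>p^*+\delta\phi^*.$$

Hence $\mathcal S_\delta=\mathcal S^\phi$, in agreement with [8, Corollary 2.2].

Part (b). A feasible $X$ solves $(\mathrm P_\delta)$ if and only if $\epsilon=f(X)-p^*$ minimizes $\epsilon-\delta h(\epsilon)$ over $[0,\infty)$ and $\phi^*-\phi(X)=h(\epsilon)$. The scalar function is coercive when $\delta h(1)<1$, so solutions exist.

Put $\epsilon=\delta^{1/(1-\alpha)}t$ and divide the scalar function by $\delta^{1/(1-\alpha)}$. By (3.1), the resulting convex functions of $t$ converge pointwise to $t-\kappa t^\alpha$. Their minimizers therefore converge to its unique minimizer $(\alpha\kappa)^{1/(1-\alpha)}$. Both formulas follow. □

## 4. Error bounds

From now on,

$$M(\epsilon)=\{X\in\mathcal C\mid f(X)=p^*+\epsilon\}.$$

A positive definite feasible matrix is not optimal, because $f$ is not constant on $\mathcal C$. Thus (2.1) holds. Let $W$ and $\bar X$ be as in Theorem 2.3.

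For $V\ne0$, let $\deg V$ be the *largest* $\lambda$ with $V^{[\lambda]}\ne0$, and put $\deg0=0$. Theorem 2.3(b) shows that, for a suitable $c>0$ and all small $\epsilon$,

$$X(\epsilon)\pm c\,\epsilon^\lambda V\succeq0\qquad\text{if }\deg V\le\lambda.\tag{4.1}$$

**Theorem 4.1.** *Let*

$$\theta=\min\{\deg V\mid\mathcal AV=0,\ \deg V>0\}.$$

*Then*

$$\Delta(\epsilon):=\max_{X\in M(\epsilon)}\operatorname{dist}(X,\mathcal S)\asymp\epsilon^\theta.$$

*The growth exponent is the rational number $\gamma=1/\theta$, and (1.1) holds with this exponent on each bounded subset of $\mathcal C$.*

*Proof.* Let $V\in\ker\mathcal A$ have degree $\lambda<1$. Both matrices in (4.1) are feasible, so $\epsilon\pm c\epsilon^\lambda\langle C,V\rangle\ge0$ for small $\epsilon$. Hence $\langle C,V\rangle=0$. If $\lambda=0$, then also $\bar X\pm cV\in\mathcal S$. Together with Theorem 2.3(d), this gives

$$\operatorname{aff}\mathcal S=\bar X+T,\qquad T:=\{V\in\ker\mathcal A\mid\deg V=0\}.$$

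Since $f$ is not constant, $T\ne\ker\mathcal A$. Thus $\theta$ is well defined and lies in $(0,1]$.

We first bound $\Delta$ from above. On $\ker\mathcal A$, the linear map $V\mapsto\sum_{\lambda\ge\theta}V^{[\lambda]}$ has kernel $T$. Apply this to $V=X-\bar X$ with $X\in M(\epsilon)$. By Theorem 2.3(b),

$$\eta:=\operatorname{dist}(X,\operatorname{aff}\mathcal S)\le K\Big\|\sum_{\lambda\ge\theta}X^{[\lambda]}\Big\|\le K\epsilon^\theta.$$

If $\bar X=0$, then $\mathcal S=\{0\}$ and the bound follows. Otherwise, let $\sigma$ be the least positive eigenvalue of $\bar X$, and let $X'$ be the projection of $X$ onto $\operatorname{aff}\mathcal S$. Then $X'\succeq-\eta I$, and the range of $X'$ lies in that of $\bar X$. Hence $(\sigma X'+\eta\bar X)/(\sigma+\eta)$ belongs to $\mathcal S$. It is within $K\eta$ of $X$.

For the lower bound, suppose first that $\theta<1$, and take $V\in\ker\mathcal A$ of degree $\theta$. Both matrices $X(\epsilon)\pm c\epsilon^\theta V$ lie in $M(\epsilon)$. One of them is at distance at least $c\epsilon^\theta\operatorname{dist}(V,T)$ from $\operatorname{aff}\mathcal S$. If $\theta=1$, use $\epsilon\le\|C\|\Delta(\epsilon)$.

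The assertions about (1.1) follow, since on a bounded set only small values of $f-p^*$ matter. □

The next theorem shows that the growth exponent also governs regularization. Part (a) is the argument of [8, Theorem 5.1]; part (b) is its converse.

**Theorem 4.2.** *Let $\gamma$ be the growth exponent.*

(a) *Let $\phi:\mathbb S^n\to\mathbb R$ be convex. If $\gamma=1$, the regularization is exact. If $\gamma>1$, then $\operatorname{dist}(X_\delta,\mathcal S)\le K\delta^{1/(\gamma-1)}$ for small $\delta$ and all $X_\delta\in\mathcal S_\delta$.*

(b) *If $\gamma>1$, there is a nonempty open set of centers $\widehat X\in\mathbb S^n$ for which the Tikhonov solutions satisfy $\operatorname{dist}(X_\delta,\mathcal S)\asymp\delta^{1/(\gamma-1)}$.*

*Proof.*

Part (a). Boundedness of $\mathcal S$ gives $f(X)\ge c\|X\|-K$ on $\mathcal C$, and $\phi$ has an affine minorant. The sets $\mathcal S_\delta$ are therefore nonempty and uniformly bounded for small $\delta$. Let $X'$ be the point of $\mathcal S$ nearest to $X_\delta$. Since $\phi$ is Lipschitz on bounded sets,

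$$\tau\|X_\delta-X'\|^\gamma\le f(X_\delta)-p^*\le\delta\big(\phi(X')-\phi(X_\delta)\big)\le K\delta\|X_\delta-X'\|.$$

Both assertions follow.

Part (b). For $G\in T^\perp$, define

$$\psi(G)=\lim_{\epsilon\downarrow0}\ \epsilon^{-\theta}\max_{X\in M(\epsilon)}\langle G,X-\bar X\rangle.$$

The limit exists by Theorem 4.1 and semialgebraicity, and $\psi$ is Lipschitz. Let $V\in\ker\mathcal A$ have degree $\theta$. By (4.1), $\psi(G)+\psi(-G)\ge c|\langle G,V\rangle|$. Since $V\notin T$, the set $\{\psi>0\}$ is nonempty and open in $T^\perp$. The centers

$$\widehat X=X^\circ+G,\qquad X^\circ\in\operatorname{ri}\mathcal S,\quad\psi(G)>0,$$

thus form a nonempty open set. For such a center,

$$\phi(X)-\phi(X^\circ)=-\langle G,X-X^\circ\rangle+\tfrac12\|X-X^\circ\|^2.\tag{4.2}$$

Fix $\rho\in(0,1)$ so small that $(X^\circ-\rho X')/(1-\rho)\in\mathcal S$ for all $X'\in\mathcal S$. Let $X$ maximize $\langle G,\cdot\rangle$ over $M(\epsilon)$, and let $X'$ be its nearest point in $\mathcal S$. Then $Z=X^\circ+\rho(X-X')$ is a convex combination of $X$ and a solution, and $f(Z)=p^*+\rho\epsilon$. By (4.2) and Theorem 4.1, there is $c_1>0$ with $\phi(Z)-\phi(X^\circ)\le-c_1\epsilon^\theta$ for small $\epsilon$.

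Choose $\epsilon^{1-\theta}=c_1\delta/2$. Comparing $X_\delta$ with $Z$ and using $f(X_\delta)\ge p^*$ gives

$$\delta\big(\phi(X_\delta)-\phi(X^\circ)\big)\le\epsilon-c_1\delta\epsilon^\theta=-\epsilon.$$

By (4.2) and $G\in T^\perp$,

$$\|G\|\operatorname{dist}(X_\delta,\mathcal S)\ge\langle G,X_\delta-X^\circ\rangle\ge\epsilon/\delta\asymp\delta^{\theta/(1-\theta)}=\delta^{1/(\gamma-1)}.$$

Part (a) gives the opposite inequality. □

## 5. Singularity degree and weak sharp minimum

Put $L=\{V\mid\mathcal AV=0,\ \langle C,V\rangle=0\}$ and $H=\bar X+L$, so that $\mathcal S=H\cap\mathbb S^n_+$. Let $\Pi$ be the projector onto the range of $W$. By Theorem 2.3(d), this range is the common null space of the solutions. The smallest face of $\mathbb S^n_+$ containing $\mathcal S$ is therefore $F_{\min}=\{X\succeq0\mid\Pi X=0\}$.

A *reduction step* replaces a face $F\supseteq\mathcal S$ by $F\cap Y^\perp$, where $\langle Y,\cdot\rangle$ is nonnegative on $F$ and vanishes on $H$. The singularity degree $d$ is the least number of steps leading from $\mathbb S^n_+$ to $F_{\min}$. Under our assumptions $d\ge1$, and $d=1$ is strict complementarity.

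Sturm's theorem [20] (see also [7, Theorem 4.5.1]) states that, on bounded sets,

$$\operatorname{dist}(X,\mathcal S)\le K\big(\operatorname{dist}(X,H)+\operatorname{dist}(X,\mathbb S^n_+)\big)^{2^{-d}}.$$

Hence $\gamma\le2^d$. To obtain lower bounds, we use a standard separation argument.

**Lemma 5.1.** *Let $F\supseteq\mathcal S$ be a face. Either one reduction step leads from $F$ to $F_{\min}$, or there is $V\in L\cap\operatorname{span}F$ with $0\ne\Pi V\Pi\succeq0$.*

*Proof.* The face $F$ consists of the positive semidefinite matrices with range in $\ker W\oplus N$, for some subspace $N\subseteq\operatorname{range}W$. Suppose that no such $V$ exists. By separation, there is $Y'\succeq0$ with range $N$ that is orthogonal to $L\cap\operatorname{span}F$. Write $Y'=Y+Z$ with $Y\in L^\perp$ and $Z\in F^\perp$. The functionals defined by $Y$ and $Y'$ agree on $F$. Hence $Y$ is nonnegative on $F$, vanishes at $\bar X$ and thus on $H$, and satisfies $F\cap Y^\perp=F_{\min}$. □

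**Theorem 5.2.**

(a) *If $d=1$, then $W=\Pi$ and $\gamma\in\{1,2\}$.*

(b) *If $d\ge2$, then $\gamma\ge2$.*

(c) *If $d\ge3$, then $\gamma>2$.*

*Proof.*

Part (a). Some $Y\succeq0$ with the same range as $W$ vanishes on $H$. Since $\operatorname{dist}(X(\epsilon),H)=O(\epsilon)$, Theorem 2.3(b) gives $\langle Y,\epsilon^W\rangle=O(\epsilon)$. Thus every positive eigenvalue of $W$ equals $1$, and all degrees lie in $\{0,\frac12,1\}$.

Part (b). Lemma 5.1 with $F=\mathbb S^n_+$ gives $V\in L$ with $0\ne\Pi V\Pi\succeq0$. The matrix $V-\Pi V\Pi$ has degree at most $\beta:=\frac12$. Applying (4.1) to it shows that $X=X(\epsilon)+c\epsilon^\beta V$ lies in $M(\epsilon)$. Moreover,

$$\operatorname{dist}(X,\mathcal S)\ge\|\Pi X\Pi\|\ge c\epsilon^\beta\|\Pi V\Pi\|.$$

Therefore $\theta\le\beta$.

Part (c). Let $\Pi_1$ be the projector onto $\ker(W-I)$. By Theorem 2.3, $\langle\Pi_1,X\rangle\le K(f(X)-p^*)$ for feasible $X$ near $\bar X$. Thus $\bar X$ is a local, and hence global, minimizer of $\langle KC-\Pi_1,\cdot\rangle$ over $\mathcal C$. Strict feasibility gives

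$$KC-\Pi_1=\mathcal A^*y+Z,\qquad Z\succeq0,\qquad\langle Z,\bar X\rangle=0.$$

The matrix $Y=\Pi_1+Z$ defines a reduction step from $\mathbb S^n_+$ to a face $F$ on which $\Pi_1X=0$.

Since $d\ge3$, Lemma 5.1 gives $V$ as in part (b) with, in addition, $\Pi_1V=0$. We may then take $\beta$ to be half the largest eigenvalue of $W$ below $1$. Hence $\theta\le\beta<\frac12$. □

**Corollary 5.3.** *Under Assumptions 1.1 and 1.2, the following are equivalent.*

(a) *Every convex regularizer $\phi:\mathbb S^n\to\mathbb R$ is exact.*

(b) *For every center, the Tikhonov solutions satisfy $\operatorname{dist}(X_\delta,\mathcal S)=o(\delta)$.*

(c) *The growth exponent is less than $2$.*

(d) *Problem* (P) *has a weak sharp minimum.*

(e) *Strict complementarity holds, and $\mathcal AV=0$ together with $\Pi V\Pi=0$ implies $\Pi V=0$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Theorem 4.2(b). If (c) holds, then $\gamma=1$ by Theorem 5.2. Inequality (1.1) with $\gamma=1$ extends from a neighborhood of $\mathcal S$ to all of $\mathcal C$, by scaling along the segment from a point to its projection onto $\mathcal S$. This gives (d), which implies (a) by Theorem 4.2(a).

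Finally, by Theorems 4.1 and 5.2, $\gamma=1$ if and only if $d=1$ and $\ker\mathcal A$ has no element of degree $\frac12$. This is (e). □

Condition (e) is a form of Pataki's condition for a well-behaved semidefinite system [15], and its equivalence with (a) and (d) is close to what follows from [8, 11, 15]. The point of the corollary is that the much weaker statements (b) and (c) already suffice.

## 6. Classification of the exponents

We now show that rationality, Sturm's bound, and Theorem 5.2 are the only restrictions on $(d,\gamma)$. The examples use the encoding of stochastic games by matrix inequalities due to Allamigeon, Gaubert, and Skomra [1]. They have blocks of order at most two, so they are second-order cone programs. In each, $X$ is an injective affine function of the listed variables, and distances may be measured in those variables.

A *simple stochastic game* [5] has two sinks, $\top$ and $\bot$. Every other vertex $i$ has two successors $j,k$ and is of type max, min, or average. At an average vertex the successor is chosen by a fair coin. The game is *stopping* if play reaches a sink almost surely from every vertex, however successors are fixed at the max and min vertices.

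A stopping game has a unique value vector $v$. It satisfies $v_\top=1$ and $v_\bot=0$, and $v_i\in[0,1]$ is the maximum, minimum, or average of $v_j$ and $v_k$ according to type. Let $T_i$ be the largest expected number of moves from $i$ to a sink. Then $T_i=0$ at the sinks, $T_i=1+(T_j+T_k)/2$ at average vertices, and $T_i=1+\max\{T_j,T_k\}$ elsewhere.

Give each vertex a variable $x_i\ge0$, and impose

$$\begin{pmatrix}x_j&x_i\\x_i&x_k\end{pmatrix}\succeq0\ \ \text{(average)},\qquad x_i\le x_j,\ x_i\le x_k\ \ \text{(max)},\qquad x_i\le x_j+x_k\ \ \text{(min)}.\tag{6.1}$$

Each scalar inequality, including $x_i\ge0$, is a block of order one.

**Lemma 6.1.** *Consider a stopping game. Let $0<a\le a'$, and put $\xi_i=a^{v_i}(a')^{1-v_i}$.*

(a) *If $x\ge0$ satisfies (6.1), $x_\top\le a$, and $x_\bot\le a'$, then $x_i\le2^{T_i}\xi_i$ for all $i$.*

(b) *The point $x_i=2^{-T_i}\xi_i$ satisfies (6.1) strictly, with $x_i=\frac12\sqrt{x_jx_k}$ at average vertices.*

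*Proof.* We have $\xi_i=\sqrt{\xi_j\xi_k}$, $\min\{\xi_j,\xi_k\}$, or $\max\{\xi_j,\xi_k\}$ at average, max, and min vertices, respectively. Part (b) follows from the equations for $T$.

For part (a), put $t_i=\log_2\max\{1,x_i/\xi_i\}$. Then $t$ vanishes at the sinks, $t_i\le(t_j+t_k)/2$ at average vertices, and $t_i\le1+\max\{t_j,t_k\}$ elsewhere. At each max or min vertex, fix a successor with the larger $t$. Along the resulting absorbing Markov chain, the expectation of $t$ drops by at most one per move. Hence $t_i\le T_i$. □

The first construction produces prescribed exponents with small singularity degree.

**Lemma 6.2.** *Let $s$ be a vertex of a stopping game, and let $r\ge1$. Minimize $x_\top$ subject to $x\ge0$, (6.1), and*

$$\begin{pmatrix}x_\top&x_\bot\\x_\bot&1\end{pmatrix}\succeq0,\qquad\begin{pmatrix}z_{l-1}&z_l\\z_l&1\end{pmatrix}\succeq0\quad(l=1,\dots,r),\qquad z_0:=x_s.\tag{6.2}$$

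*This program satisfies Assumptions 1.1 and 1.2, and all its variables vanish at its unique solution. It has $\gamma=2^{r+1}/(1+v_s)$ and $d\le r+1$.*

*Proof.* If $x_\top\le\epsilon\le\frac14$, then $x_\bot\le\sqrt\epsilon$, and Lemma 6.1(a) gives

$$x_i\le K\epsilon^{(1+v_i)/2},\qquad|z_l|\le K\epsilon^{(1+v_s)/2^{l+1}}.$$

These orders are attained at a strictly feasible point: use Lemma 6.1(b) with $a=\epsilon$ and $a'=\frac12\sqrt\epsilon$, and put $z_l=\frac12\sqrt{z_{l-1}}$. The smallest exponent is that of $z_r$. This proves everything except the bound on $d$.

Let $r=1$. The $(1,1)$ entry of the first block in (6.2) defines a reduction step to a face $F$. A direction $V\in L\cap\operatorname{span}F$ has $x_\top=x_\bot=0$. If also $\Pi V\Pi\succeq0$, its variables satisfy $x\ge0$ and (6.1). Letting $a=a'\downarrow0$ in Lemma 6.1(a) gives $x=0$, and hence $\Pi V\Pi=0$. By Lemma 5.1, $d\le2$.

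For $r>1$, begin with the same two steps. Suppose that the first row of the block with off-diagonal entry $z_l$ has been eliminated. The diagonal copy of $z_l$ minus its off-diagonal copy then defines a step that eliminates the first row of the next block. After $r-1$ such steps we reach $F_{\min}$. □

The second construction produces large singularity degree with an exponent near $2$. It comes from a random walk with a strong drift.

**Lemma 6.3.** *For all integers $D,r\ge1$, there is a program satisfying Assumptions 1.1 and 1.2 with $d=D+1$ and $\gamma\le2(1-2^{-r})^{1-D}$.*

*Proof.* Take average vertices $(i,l)$ for $1\le i\le D$ and $1\le l\le r$. Put $u_0=\top$, $u_i=(i,r)$, and $u_{D+1}=\bot$. The successors of $(i,l)$ are $u_{i-1}$ and $(i,l-1)$, where $(i,0)$ means $u_{i+1}$. Minimize $x_\top$ subject to $x\ge0$, (6.1), and $x_\bot=1$.

Both sinks are reachable from every other vertex. Thus the game is stopping, and these vertices have values in $(0,1)$. From $u_i$ the walk passes to $u_{i+1}$ with probability $2^{-r}$ and otherwise to $u_{i-1}$. Consequently,

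$$v_{(i,l)}\ge\tfrac12v_{u_{i-1}}\ge\tfrac12(1-2^{-r})^{D-1}.$$

Lemma 6.1, with $a=\epsilon$ and $a'=1$, gives strict feasibility, uniqueness of the solution, and the bound on $\gamma$.

Assign level $0$ to $\top$, level $i$ to $(i,l)$, and level $D+1$ to $\bot$. Each row of $X$ inherits the level of its diagonal variable. Let $F_k$ be the face on which the rows of level less than $k$ vanish. Then

$$\mathbb S^n_+=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_{D+1}=F_{\min}.$$

The variable $x_\top$ vanishes on $H$, so one step leads from $F_0$ to $F_1$. For $1\le k\le D$, each variable of level $k$ has an off-diagonal copy in a row of level $k-1$. Subtract that copy from each diagonal entry of level $k$, and sum the differences. This functional defines a step from $F_k$ to $F_{k+1}$. Hence $d\le D+1$.

For the opposite inequality, let $k<D$, and let $Y$ be nonnegative on $F_k$ and vanish on $H$. We claim that $Y$ vanishes on $F_{k+1}$. The vertices of level greater than $k$ form a game of the same kind, with $u_k$ in place of $\top$. Define a block diagonal matrix $X^\epsilon$ as follows.

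- Give the variables of level greater than $k$ the values of Lemma 6.1(b) for this smaller game, with $a=\epsilon$ and $a'=1$.
- Set the diagonal entries of level $k$ equal to $\epsilon$.
- Set all other occurrences of variables of level at most $k$ equal to zero.

Then $\operatorname{dist}(X^\epsilon,H)=O(\epsilon)$. By Lemma 6.1(b), $X^\epsilon$ dominates one half of its diagonal part. Let $P$ be the coordinate projector onto the rows of level greater than $k$, and let $\beta<1$ be the largest value of a nonsink vertex in the smaller game. Then $X^\epsilon-c\epsilon^\beta P\in F_k$, so

$$0\le c\epsilon^\beta\langle Y,P\rangle\le\langle Y,X^\epsilon\rangle=O(\epsilon).$$

Thus $\langle Y,P\rangle=0$. Since $P\in\operatorname{ri}F_{k+1}$, the claim follows. By induction, the face reached after any $D$ steps contains $F_D$. Therefore $d\ge D+1$. □

**Theorem 6.4.** *There is an SDP satisfying Assumptions 1.1 and 1.2 with singularity degree $d$ and growth exponent $\gamma$ if and only if $\gamma$ is rational and one of the following holds:*

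(a) *$d=1$ and $\gamma\in\{1,2\}$;*

(b) *$d=2$ and $2\le\gamma\le4$;*

(c) *$d\ge3$ and $2<\gamma\le2^d$.*

*Every such pair is realized with blocks of order at most two.*

*Proof.* Necessity follows from Theorems 4.1 and 5.2 and Sturm's bound. For $d=1$, minimize $t$ subject to $t\ge0$, or subject to $\left(\begin{smallmatrix}t&x\\x&1\end{smallmatrix}\right)\succeq0$.

Let $d\ge2$. Choose $r\in\{1,\dots,d-1\}$ with $2^r\le\gamma\le2^{r+1}$, and write $2^{r+1}/\gamma-1=p/q\in[0,1]$. The symmetric random walk on $\{0,\dots,q\}$, with $\bot=0$ and $\top=q$, has value $p/q$ at the vertex $p$. Lemma 6.2 therefore gives a program with exponent $\gamma$ and singularity degree at most $d$. Lemma 6.3, with $D=d-1$ and a sufficiently large second parameter, gives a program with singularity degree $d$ and exponent at most $\gamma$.

Form the direct sum of the two matrices and identify their objective variables $x_\top$. The new program satisfies both assumptions. Its level sets are products, so its exponent is $\gamma$. Its affine set $H$ is also a product, and reduction steps for the two summands can be made simultaneously. Hence its singularity degree is at most $d$.

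Conversely, let $Y$ define a step for the sum. It is nonnegative at $\bar X_1\oplus0$ and at $0\oplus\bar X_2$, and it vanishes at their sum, so it vanishes at both. Its second diagonal block therefore defines a step for the second program, on the corresponding restriction of the face. Thus at least $d$ steps are needed. □

Taking $r=1$ in Lemma 6.2 gives $v_s=4/\gamma-1$, and with it the following consequence.

**Corollary 6.5.** *Computing the value of a stopping simple stochastic game reduces in polynomial time to computing the growth exponent of a second-order cone program with a known unique solution and singularity degree at most two.*

## 7. Discussion

Theorem 6.4 shows how much the singularity degree can overstate the regularization error. For any $d\ge2$, Sturm's bound and Theorem 4.2(a) guarantee only the order $\delta^{1/(2^d-1)}$. Yet for every $\eta>0$ there are programs of that degree on which every real-valued convex regularizer has error $O(\delta^{1-\eta})$.

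Two observations in the experiments of [8, §6.2] can be read in terms of balanced matrices. First, many computed multipliers of the selection problem were very large. In case (b) of Theorem 3.1 no multiplier exists, but replacing $p^*$ by $p^*+\epsilon$ produces one. It is a supergradient of the concave function $h$, and so it is asymptotic to $\alpha\kappa\epsilon^{\alpha-1}$ by (3.1). A threshold computed in this way reflects the accuracy of $p^*$. We have not determined which of the test problems are of this kind.

Second, an interior-point method was expected to return the analytic center of $\mathcal S$. Without strict complementarity the central path can have a different limit [9]. Its points are the analytic centers of the level sets, so under our assumptions Theorem 2.3(d) identifies that limit as the component of degree zero of the analytic center of $M_W$.

Our results are asymptotic, and they do not bound the range of $\delta$ in which the leading term dominates. The gap between the exponents $1$ and $2$ also depends on measuring distance in the full matrix variable. It disappears under projection, since $|x|^{3/2}$ has a second-order cone representation. Finally, the number of updates in Corollary 2.4 is proportional to a common denominator of the eigenvalues of $W$, which Lemma 6.2 shows can be exponential in $n$. We leave open whether a procedure of this kind can reach $W$ in polynomially many updates.
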